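\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newtheorem*{sketch}{\bf Proof sketch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mh}{\widehat{m}_{\rm TV}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A short proof and a correction of a lower bound on the phase transition of total variation minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation (TV) minimization recovers a gradient-sparse signal from random measurements once their number passes a threshold, the statistical dimension $\delta$ of a descent cone. Daei, Haddadi and Amini proposed an explicit lower bound $\mh$ on this threshold, with an estimate of the failure probability below it. We prove their failure estimate exactly as stated, using one set inclusion and one variance bound. Their inequality $\delta\ge\mh$ is false without a further hypothesis: it fails for the signal $(1,0,0)$. We show that $\delta\ge\mh-3$ always holds, and that $\delta\ge\mh$ holds for signals of length $n$ with at most $n-C\sqrt n$ jumps, where $C$ is an absolute constant. This range is optimal apart from the value of $C$.
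\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing seeks to reconstruct a structured signal $\bm x\in\R^n$ from $m<n$ linear measurements $\bm y=\bm{Ax}$. For a piecewise constant signal, the structure is the sparsity of the gradient $\bm{\Omega x}\in\R^{n-1}$, where $(\bm{\Omega x})_i=x_i-x_{i+1}$. The usual decoder is total variation (TV) minimization:
\[
\mathsf P_{\rm TV}:\quad \min_{\bm z\in\R^n}\|\bm z\|_{\rm TV}:=\|\bm{\Omega z}\|_1\quad{\rm s.t.}\quad\bm{Az}=\bm y .
\]
For random $\bm A$, this program passes from failure to success as $m$ crosses a number $\delta$, the statistical dimension \cite{almt}. The main theorem of Daei, Haddadi and Amini \cite[Theorem 1]{dha} concerns an explicit quantity $\mh$ computed from the jump pattern of $\bm x$. It asserts that $\delta\ge\mh$, and that $\mathsf P_{\rm TV}$ fails with high probability when $m$ is well below $\mh$. This note gives a short proof of that theorem, with a necessary correction to the first assertion.

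\subsection{Prior Works}
Cai and Xu \cite{caixu} show that the worst-case threshold for signals with $s$ jumps is of order $\sqrt{sn}$, up to logarithmic factors. Genzel et al.\ \cite{gms} show that $s$ times a power of $\log n$ measurements suffice when the jumps are well separated.

Following Stojnic \cite{stojnic}, one usually estimates $\delta$ by a number $B_u\ge\delta$, obtained by exchanging an infimum and an expectation. Amelunxen et al.\ \cite[Theorem 4.3]{almt} bound $B_u-\delta$. Their bound depends on the dimension, and equals $2\sqrt{n/s}$ for the $\ell_1$ norm at an $s$-sparse vector.

Foygel and Mackey \cite[Proposition 1]{fm} obtain an error of $6$ under a weak decomposability condition, which Zhang et al.\ \cite{zhang} verify for TV. That error is on the scale of $\sqrt\delta$, although the preprint of \cite{zhang} quotes it on the scale of $\delta$. The estimate of $B_u-\delta$ by Daei et al.\ \cite[Theorem 2]{dhal} also contains a term proportional to the Gaussian width, which is about $\sqrt\delta$.

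The proof in \cite{dha}, the only one we know of, establishes $B_u\ge\mh$ by minimizing a sum term by term. It then replaces $B_u$ by $\delta$ because the two are close according to \cite{dhal}. Since $\delta\le B_u$, this replacement leaves a gap in the proof of both assertions.

\subsection{Contribution}
We do not compare $\delta$ with $B_u$. We first enclose the subdifferential in a box, and then exchange the infimum and the expectation for the box. Its coordinates are independent, so a variance bound shows that the exchange costs at most $3$. This is enough for the failure estimate of \cite{dha} with its original constants. The proof needs neither weak decomposability nor any of the error estimates above, and it evaluates no integrals.

Some loss is unavoidable, because $\delta\ge\mh$ has counterexamples. Applying the same variance bound to pairs of coordinates removes the loss for all signals outside a range that we determine up to a constant factor.

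The box is the geometric form of the termwise minimization in \cite{dha}. Linearizing in the scale parameter at the minimizer of the mean is an idea from the proof of \cite[Theorem 4.3]{almt}. What we add to these is the order of the two steps and the dimension-free estimate in Lemma~\ref{lem}.

\subsection{Outline of the paper}
Section~\ref{sec.geom} recalls the facts we use about cones. Section~\ref{sec.main} states the theorem, Section~\ref{sec.ex} gives the counterexamples, and Section~\ref{sec.con} concludes. The proofs are in the appendices.

\subsection{Notation}
Vectors and matrices are bold, and sets are calligraphic. We write $a_+=\max(a,0)$, $\dist$ for Euclidean distance, and $\mathcal C^\circ$ for the polar of a cone. The set $\mathcal U-\mathcal V$ consists of all differences $u-v$. The vector $\bm g$ and the scalar $\xi$ are standard Gaussian.

\section{Convex Geometry}\label{sec.geom}
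\subsection{Statistical Dimension}
\begin{defn}[\cite{almt}]
A closed convex cone $\mathcal C\subseteq\R^n$ has statistical dimension $\delta(\mathcal C)=\E\dist^2(\bm g,\mathcal C^\circ)$.
\end{defn}
We use one general result on cones. If $\mathcal C$ is not a subspace and $\mathcal L$ is a uniformly random subspace of codimension $m\le\delta(\mathcal C)$, then
\begin{equation}\label{eq.tail}
\Prb\big[\mathcal C\cap\mathcal L=\{\bm0\}\big]\le2\exp\Big(-\frac{(\delta(\mathcal C)-m)^2}{4\delta(\mathcal C)}\Big).
\end{equation}
Indeed, by the Crofton and Gauss--Bonnet formulas \cite[Section 5]{almt}, the left side equals $2(v_{m-1}+v_{m-3}+\cdots)$, where the $v_j$ are the intrinsic volumes of $\mathcal C$. McCoy and Tropp \cite[Corollary 4.10]{mt} prove that $\sum_{j\le m}v_j\le e^{-\delta(\mathcal C)h(u)/2}$, where $u=1-m/\delta(\mathcal C)$ and $h(u)=u+(1-u)\log(1-u)\ge u^2/2$.

\subsection{Linear Inverse Problems and Sample Complexity}
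Let $\mathcal K$ be the subdifferential of $\|\cdot\|_{\rm TV}$ at $\bm x$. Let $\mathcal D$ be the descent cone, the set of $\bm h$ with $\|\bm x+t\bm h\|_{\rm TV}\le\|\bm x\|_{\rm TV}$ for some $t>0$. We say that $\mathsf P_{\rm TV}$ succeeds if $\bm x$ is its unique solution, that is, if $\mathcal D\cap{\rm null}(\bm A)=\{\bm0\}$. Since $\mathcal D^\circ=\bigcup_{t\ge0}t\mathcal K$ \cite[Section 23]{rock},
\begin{equation}\label{eq.delta}
\delta:=\delta(\mathcal D)=\E\inf_{t\ge0}\dist^2(\bm g,t\mathcal K).
\end{equation}
The upper estimate mentioned in the introduction is $B_u=\inf_{t\ge0}\E\dist^2(\bm g,t\mathcal K)$.

\section{Main result}\label{sec.main}
\begin{defn}[Variations \cite{dha}]
Let $n\ge2$ and $\bm d=\bm{\Omega x}$. Among the indices $2\le i\le n-1$, let $s_1^+$ count those with $d_{i-1}d_i>0$, let $s_1^-$ count those with $d_{i-1}d_i<0$, and let $s_2$ count those for which exactly one of $d_{i-1},d_i$ is nonzero. Put $s_3=1_{d_1\ne0}+1_{d_{n-1}\ne0}$.
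\end{defn}
With $\phi_1(a,b)=\E(|\xi+a|-b)_+^2$ and $\phi_2(u)=\E(|\xi|-u)_+^2$, the bound of \cite{dha} is $\mh=\inf_{t\ge0}\Psi_t$, where
\begin{align}
\Psi_t={}&s_1^++s_1^-(1+4t^2)+s_3(1+t^2)\nonumber\\
&+s_2\phi_1(t,t)+(2-s_3)\phi_2(t)\nonumber\\
&+(n-2-s_1^+-s_1^--s_2)\phi_2(2t).\label{eq.psi}
\end{align}
We also write $s$ for the number of nonzero entries of $\bm d$, and
\[
k=n-1-s,\qquad q=4s_1^-+s_3 .
\]

\begin{thm}\label{thm}
Let $\bm x\in\R^n$, and let the null space of $\bm A\in\R^{m\times n}$ be uniformly distributed among the subspaces of codimension $m\ge1$.
\begin{enumerate}
\item[(a)] We have $\delta\ge\mh-3$.
\item[(b)] If $m\le\mh$, then
\[
\Prb[\mathsf P_{\rm TV}\text{ fails}]\ge1-4\exp\Big(-\frac{(\mh-m)^2}{16\,\mh}\Big).
\]
\item[(c)] There is an absolute constant $C_0$ such that $\delta\ge\mh$ whenever $k\ge C_0\sqrt q$.
\end{enumerate}
\end{thm}

\begin{sketch}
The function $\Psi_t$ is the mean of $\dist^2(\bm g,t\mathcal B)$, where $\mathcal B$ is the smallest box containing $\mathcal K$. As a function of $t$, this squared distance has second derivative at least $2q$. At the minimizer of $\Psi_t$, its slope has mean zero and variance at most $12q$. Letting $t$ depend on $\bm g$ therefore lowers the mean by at most $12q/(4q)=3$. This gives (a), and (b) follows from \eqref{eq.tail}. For (c), we cut off some corners of the box that $\mathcal K$ does not reach.
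\end{sketch}

\textit{Discussion}. Part (b) is the second assertion of \cite[Theorem 1]{dha}, unchanged. Parts (a) and (c) replace the first assertion, which is false whenever $k<\sqrt{q/8}$ (Section~\ref{sec.ex}). Thus the hypothesis of (c) is optimal up to the constant.

Since $q\le4s$, part (c) covers every signal with $s\le n-1-2C_0\sqrt n$. It also covers, in every dimension, all signals with $q=0$. The constant $C_0$ given by the proof is very large, so (a) is the more useful bound when $q>0$ and $n$ is moderate.

\begin{rem}(Prior work)
The subdifferential of the $\ell_1$ norm is itself a box. For that norm, Lemma~\ref{lem} gives $0\le B_u-\delta\le3$, to be compared with the bound $2\sqrt{n/s}$ of \cite{almt}.
\end{rem}

\section{Counterexamples}\label{sec.ex}
Splitting according to the sign of $\xi$ gives $\phi_1(t,t)=\frac12+\frac12\phi_2(2t)$. Counting the two sides of each jump gives $2s=2s_1^++2s_1^-+s_2+s_3$. Hence, with $\kappa=k-1+s_3/2\ge0$,
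\begin{equation}\label{eq.short}
\Psi_t=s+\tfrac{s_3}2+qt^2+\kappa\phi_2(2t)+(2-s_3)\phi_2(t).
\end{equation}
Since $|\xi|\le(|\xi|-u)_++u$, the triangle inequality in $L^2$ gives $\phi_2(u)\ge(1-u)_+^2\ge1-2u$ for $u\ge0$.

\textit{One jump.} For $\bm x=(1,0,0)$, the set $\mathcal K$ is the segment between the orthogonal vectors $(1,0,-1)$ and $(1,-2,1)$. It generates a quarter plane, so $\delta=1+\frac12+\frac12=2$. However,
\[
\Psi_t\ge\tfrac32+t^2+(1-t)_+^2+\tfrac12\phi_2(2t)>2
\]
for all $t\ge0$. The infimum is attained, so $\mh>\delta$.

\textit{Few zeros in the gradient.} Suppose that $q>8k^2$. Then $\bm x$ is not constant, so $\mathcal D$ lies in a half-space and $\delta\le n-\frac12$. By \eqref{eq.short},
\[
\mh\ge\inf_t\,(n-4kt+qt^2)=n-4k^2/q>n-\tfrac12 .
\]
This applies to every strictly monotone signal. It also applies to a signal with $s$ consecutive jumps of alternating signs followed by a constant stretch, as soon as $s-1\ge2k^2$. So $k$ can be of order $\sqrt n$ in a counterexample.

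\section{Conclusion}\label{sec.con}
Passing to a box before exchanging the infimum and the expectation gives a short proof of the failure estimate of \cite{dha}. The accompanying lower bound on $\delta$ holds up to an additive $3$ for all signals, and as stated once $k\ge C_0\sqrt q$. We have not determined the best values of these two constants.

\appendices
\section{Proof of Theorem \ref{thm}(a) and (b)}\label{app.a}
\begin{lem}\label{lem}
Let $\mathcal P=\{\bm c\}\times\mathcal H_1\times\dots\times\mathcal H_N\subset\R^n$, where each $\mathcal H_j$ is compact and convex, contains the origin, and involves at most $\ell$ coordinates. Put $F(t)=\dist^2(\bm g,t\mathcal P)$. Then
\[
\E\inf_{t\ge0}F(t)\ge\inf_{t\ge0}\E F(t)-(\ell+2).
\]
If $\bm c$ is zero or absent, the term $\ell+2$ can be dropped.
\end{lem}
\begin{proof}
Put $q=\|\bm c\|^2$. If $q=0$, then $F$ is nonincreasing and dominated convergence applies. Assume $q>0$.

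Split $\bm g=(\bm g_0,\dots,\bm g_N)$ according to the factors. For $t\ge0$ and $j\ge1$, let $\bm r_j$ be $\bm g_j$ minus its projection onto $t\mathcal H_j$, and let
\[
X_j=\max_{\bm w\in\mathcal H_j}\langle\bm r_j,\bm w\rangle\ge0 .
\]
The projection maximizes $\langle\bm r_j,\cdot\rangle$ over $t\mathcal H_j$, so
\begin{equation}\label{eq.proj}
\langle\bm r_j,\bm g_j\rangle=\|\bm r_j\|^2+tX_j .
\end{equation}
Since $\|\bm r_j\|\le\|\bm g_j\|$, the mean $\E X_j$ is bounded and continuous in $t$. We may therefore fix $t\ge0$ with $\sum_j\E X_j=qt$.

For $\tau\ge0$ and $\bm w\in\mathcal H_j$, \eqref{eq.proj} gives
\begin{align*}
\|\bm g_j-\tau\bm w\|^2&\ge2\langle\bm r_j,\bm g_j-\tau\bm w\rangle-\|\bm r_j\|^2\\
&\ge\|\bm r_j\|^2-2(\tau-t)X_j .
\end{align*}
Sum over $j$ and add $\|\bm g_0-\tau\bm c\|^2$. With the centered variable $W=qt-\langle\bm c,\bm g_0\rangle-\sum_jX_j$, we get
\[
F(\tau)\ge F(t)+2(\tau-t)W+q(\tau-t)^2\ge F(t)-W^2/q .
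\]
By independence, $\E W^2\le q+\sum_j\E X_j^2$. It remains to show that $\sum_j\E X_j^2\le(\ell+1)q$. If $t=0$, then all $X_j$ vanish by the choice of $t$, so let $t>0$.

As functions of $\bm g_j$, the variable $X_j$ is Lipschitz and $\bm r_j$ is $1$-Lipschitz, so $\operatorname{div}\bm r_j\le\ell$ almost everywhere. Moving $\bm g_j$ to $\bm g_j+a\bm r_j$ with $a>0$ keeps the projection fixed and multiplies $X_j$ by $1+a$. Hence $\langle\nabla X_j,\bm r_j\rangle=X_j$ almost everywhere. By \eqref{eq.proj} and Gaussian integration by parts,
\[
t\,\E X_j^2\le\E\langle\bm g_j,X_j\bm r_j\rangle=\E\operatorname{div}(X_j\bm r_j)\le(\ell+1)\E X_j .
\]
Summing over $j$ and dividing by $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of (a)]
Put $\mathcal Z_0=\mathcal Z_n=\{0\}$. For $0<i<n$, put $\mathcal Z_i=\{{\rm sgn}(d_i)\}$ if $d_i\ne0$, and $\mathcal Z_i=[-1,1]$ otherwise. By the chain rule, $\mathcal K$ consists of the vectors $(z_i-z_{i-1})_{i=1}^n$ with $z_i\in\mathcal Z_i$. Thus
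\[
\mathcal K\subseteq\mathcal B:=\mathcal I_1\times\dots\times\mathcal I_n,\qquad\mathcal I_i=\mathcal Z_i-\mathcal Z_{i-1}.
\]
Up to sign, the factors are as follows.
\[
\begin{array}{c|c|c}
\mathcal I_i&\text{number of indices}&\E\dist^2(\xi,t\mathcal I_i)\\\hline
\{0\}&s_1^+&1\\
\{2\}&s_1^-&1+4t^2\\
\{1\}&s_3&1+t^2\\
{[-2,0]}&s_2&\phi_1(t,t)\\
{[-1,1]}&2-s_3&\phi_2(t)\\
{[-2,2]}&n-2-s_1^+-s_1^--s_2&\phi_2(2t)
\end{array}
\]
Comparing with \eqref{eq.psi}, we see that $\E\dist^2(\bm g,t\mathcal B)=\Psi_t$. The one-point factors form a vector $\bm c$ with $\|\bm c\|^2=q$, and the other factors contain $0$. By \eqref{eq.delta} and Lemma~\ref{lem} with $\ell=1$,
\[
\delta\ge\E\inf_{t\ge0}\dist^2(\bm g,t\mathcal B)\ge\mh-3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
A constant signal has $\mh=0$, so $\bm x$ is not constant. Then $\mathcal D$ contains $-\bm x$ but not $\bm x$, and is not a subspace.

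Put $\lambda=\mh-m$. If $\lambda^2\le16\mh$, the claim is trivial because $4/e>1$. Otherwise $\lambda>16$, since $\lambda\le\mh$, and so $\lambda-3\ge\lambda/2$. The function $(z-m)^2/z$ increases for $z\ge m$, so (a) gives
\[
\frac{(\delta-m)^2}{4\delta}\ge\frac{(\lambda-3)^2}{4(\mh-3)}\ge\frac{\lambda^2}{16\,\mh}.
\]
Now apply \eqref{eq.tail} to $\mathcal D$ and ${\rm null}(\bm A)$.
\end{proof}

\section{Proof of Theorem \ref{thm}(c)}
\begin{proof}
If $q=0$, Lemma~\ref{lem} loses nothing in the proof of (a). Assume $q\ge1$, and keep the notation of that proof.

Choose at least $k/2$ indices $i$ with $d_i=0$, all of the same parity. For each, replace the factor $\mathcal I_i\times\mathcal I_{i+1}$ of $\mathcal B$ by the convex hull $\mathcal H_i$ of the origin and $\{(w_i,w_{i+1}):\bm w\in\mathcal K\}$. The resulting product $\mathcal P$ satisfies $\mathcal K\subseteq\mathcal P\subseteq\mathcal B$.

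\textit{The gain from one pair.} Let $b_j=\max\mathcal I_j\le2$. Then $b_i+b_{i+1}-2=\max(\mathcal Z_{i+1}-\mathcal Z_{i-1})$. In estimating the mean gain from this pair, we may assume that this number is nonnegative, since replacing $\bm x$ by $-\bm x$ changes no mean squared distance. On $\mathcal K$ we have $w_i+w_{i+1}=z_{i+1}-z_{i-1}$, so every point of $\mathcal H_i$ satisfies $w_i+w_{i+1}\le b_i+b_{i+1}-2$. Each such point therefore has $w_j\le b_j-1$ for some $j\in\{i,i+1\}$.

Let $\chi(y)=(y-t)_+^2-(y-2t)_+^2$, a nondecreasing function. For that index $j$,
\[
(g_j-tw_j)^2-\dist^2(g_j,t\mathcal I_j)\ge\chi(g_j).
\]
This is trivial if $g_j\le t$. Otherwise the left side is at least $(g_j-tb_j+t)_+^2-(g_j-tb_j)_+^2=\chi(g_j+(2-b_j)t)$. The corresponding difference for the other index is nonnegative. So each replacement raises the mean squared distance by at least $\E\chi(M)$, where $M=\min(g_1,g_2)$.

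As $y\to\infty$, we have $\log\Prb[M>y]\sim-y^2$ and $\log\Prb[\frac23|\xi|>y]\sim-\frac98y^2$. Both probabilities are positive and continuous. Hence there is an absolute $\varepsilon\in(0,1)$ with $\Prb[M>y]\ge\frac92\varepsilon\,\Prb[\frac23|\xi|>y]$ for all $y\ge0$. Integrating against $\chi'$ and putting $\theta=1-\varepsilon/4$, we get
\begin{align*}
\E\chi(M)&\ge2\varepsilon\,[\phi_2(3t/2)-\phi_2(3t)]\\
&\ge2\varepsilon\,[\phi_2(3t/2)-\phi_2(2t)]\\
&\ge2\,[\phi_2(2\theta t)-\phi_2(2t)],
\end{align*}
because $\phi_2$ is decreasing and convex.

\textit{The total gain.} Sum over the pairs, and use \eqref{eq.short} with $\kappa\le k$ and $0\le\phi_2\le1$:
\begin{align*}
\E\dist^2(\bm g,t\mathcal P)&\ge\Psi_t+k\,[\phi_2(2\theta t)-\phi_2(2t)]\\
&\ge\Psi_{\theta t}+(1-\theta^2)qt^2-2 .
\end{align*}
Apply Lemma~\ref{lem} with $\ell=2$ and rename $\theta t$ as $t$. With $\eta=\theta^{-2}-1$, this gives
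\[
\delta+6\ge\inf_{t\ge0}\,(\Psi_t+\eta qt^2).
\]
Let $T=\sqrt{6/\eta}$. If $t\sqrt q\ge T$, then $\Psi_t+\eta qt^2\ge\mh+6$. Otherwise put $t'=t+1/\sqrt q\le T+1$. By \eqref{eq.short} and the convexity of $\phi_2$,
\[
\Psi_t-\Psi_{t'}\ge\frac{2(k-1)}{\sqrt q}\,|\phi_2'(2T+2)|-(2T+1).
\]
The right side is at least $6$ when $k\ge C_0\sqrt q$, where
\[
C_0=1+\frac{2T+7}{2\,|\phi_2'(2T+2)|}.
\]
Then $\Psi_t\ge\mh+6$ in this case too, and so $\delta\ge\mh$.
\end{proof}

\end{document}
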